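# Lipschitz Regularizations and the Attouch–Beer Conditions: A Smooth Space on Which Every Norm Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a separable Banach space, Borwein and Vanderwerff characterized pointwise convergence of the Lipschitz regularizations of a sequence of convex functions by two conditions of Attouch–Beer type. Both sides of this equivalence depend on the norm, so one may hope to recover it in nonseparable spaces by renorming. We construct, in ZFC, an Asplund space with a $C^\infty$-smooth norm on which the characterization is false for every equivalent norm. In each norm it fails for an increasing sequence of maxima of finitely many linear functionals. By contrast, it holds if the space is weakly Lindelöf determined or the dual norm is strictly convex. A second Asplund space, of density $\aleph_1$, shows that their nonseparable theorem becomes false if "separably compatible" norms are replaced by "compatible" ones. In particular these two classes of norms differ, a point they left open.

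## INTRODUCTION

Write $\Gamma(X)$ for the proper lower semicontinuous convex functions on a real Banach space $(X,\|\cdot\|)$. The Lipschitz regularization of $f\in\Gamma(X)$ with parameter $\mu>0$ is
$$f(x,\mu)=\inf\{f(z)+\mu\|x-z\|:z\in X\}.$$
We consider the following conditions on $f_n,f\in\Gamma(X)$.

**(R)** $f_n(\cdot,\mu)\to f(\cdot,\mu)$ pointwise for every $\mu>\mu^*=d(0,\operatorname{dom}f^*)$.

**(AB₁)** Each $x_0\in\operatorname{dom}\partial f$ is the limit of a sequence $x_n$ with $\limsup f_n(x_n)\le f(x_0)$.

**(AB₂\*)** Each $y_0\in\operatorname{range}\partial f$ is the $w^*$-limit of a sequence $y_n$ with $\|y_n\|\to\|y_0\|$ and $\limsup f_n^*(y_n)\le f^*(y_0)$.

If $y_n$ is required to converge in norm, the last two conditions become the characterization of slice convergence due to Attouch and Beer [AB].

Closed sets converge *Wijsman* if their distance functions converge pointwise. An equivalent norm on $X\times\mathbb R$ is *compatible* with $\|\cdot\|$ if its dual $N$ satisfies $N(y_n,t)\to N(y,t)$ whenever $y_n\xrightarrow{w^*}y$ and $\|y_n\|\to\|y\|$. It is *separably compatible* if its restriction to $Z\times\mathbb R$ is compatible for every separable subspace $Z$. The main theorem of Borwein and Vanderwerff is as follows.

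**Theorem A** [BV2, Theorem 4.1]. *For separable $X$ and $f_n,f\in\Gamma(X)$, the following are equivalent.*

(a) *(R) holds.*

(b) *(AB₁) and (AB₂\*) hold.*

(c) *$\operatorname{epi}f_n$ converges Wijsman to $\operatorname{epi}f$ in every compatible norm.*

Their result for arbitrary spaces [BV2, Theorem 4.3] omits (b) and replaces "compatible" by "separably compatible" in (c). They remark that it is unclear whether compatibility passes to separable subspaces. Our aim is to find out how much of this loss is unavoidable.

In every Banach space, (b) implies (c), (c) implies (a), and (a) implies (AB₁) [BV2, Theorem 3.1(a), Theorem 4.3, Proposition 1.5]. Let us therefore call $\|\cdot\|$ an *AB-norm* if (R) implies (AB₂\*) for all $f_n,f\in\Gamma(X)$. These are exactly the norms for which the conclusion of Theorem A holds.

Related statements that do not involve the norm have been studied. In weakly compactly generated (WCG) spaces, Fitzpatrick and Lewis [FL] described pointwise convergence of support functions by $w^*$-convergence of sets. Correa, Pérez-Aros and Santander [CPS] recently proved a duality theorem for $\Gamma$-convergence in the same class. They also give a counterexample on $\ell_\infty$ [CPS, Example 5.3], and one can check that it violates Theorem A for the supremum norm.

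Such an example does not settle our question, because a change of norm may destroy (R). Indeed, the theory of Wijsman convergence is largely a matter of choosing a good norm [BV1, BV2]. We show that any norm with strictly convex dual is an AB-norm, as is every norm on a weakly Lindelöf determined space (Theorem 2.1). A copy of $\ell_1(\omega_1)$ excludes all AB-norms (Proposition 2.2). This leaves open the Asplund spaces, which contain no copy of $\ell_1$.

Our central result (Theorem 4.1) is that **there is an Asplund space with a $C^\infty$-smooth norm on which no equivalent norm is an AB-norm**. The counterexamples are increasing sequences of polyhedral sublinear functions. They survive passing to subsequences and deleting the requirement $\|y_n\|\to\|y_0\|$ from (AB₂\*). The construction starts from Talagrand's argument [Ta] that every dual norm on $C[0,\omega_1]^*$ is constant on a closed unbounded set of point masses. We use Shelah's club guessing to make such a set pass through a bad configuration that was fixed before the norm was chosen.

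Theorem 3.2 deals with condition (c). It gives an Asplund space of the least possible density, $\aleph_1$, on which (a) implies neither (b) nor (c) for the natural norm. Thus both changes made in [BV2, Theorem 4.3] are necessary.

Dual norms are also written $\|\cdot\|$, and $\hat z$ is the point mass at $z$. Ordinals carry the order topology, and a *club* is a closed unbounded set. If $L$ is an infinite scattered compact space, then $C(L)$ is Asplund, its density is the weight of $L$, and each element of $C(L)^*$ is carried by a countable set [DGZ, Ru]. All theorems are proved in ZFC.

## 1. PRELIMINARY LEMMAS

All our counterexamples come from the first lemma. Increasing unions of convex sets were used in [CPS, Example 5.3]. We also need the union to lie on a sphere, which is what guarantees (R).

**Lemma 1.1.** *Let $K_1\subset K_2\subset\cdots$ be nonempty $w^*$-compact convex subsets of $X^*$, and let $K$ be the $w^*$-closure of their union. Suppose $\|y\|=\rho$ for all $y\in K$. Put $f_n(x)=\max_{y\in K_n}y(x)$ and $f(x)=\max_{y\in K}y(x)$.*

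(a) *(R) holds, $\operatorname{dom}f_n^*=K_n$, and $\partial f(0)=K$.*

(b) *If some $y_0\in K$ is not the $w^*$-limit of a sequence in $\bigcup_nK_n$, then (AB₂\*) fails for every subsequence of $\{f_n\}$.*

*Proof.* The conjugates of $f_n$ and $f$ are the indicator functions of $K_n$ and $K$. Hence $\partial f(0)=K$ and $\mu^*=\rho$. All the functions are $\rho$-Lipschitz, so for $\mu>\rho$ they equal their regularizations. Since $f_n\uparrow f$ pointwise, (a) follows. For (b), a sequence as in (AB₂\*) would eventually lie in $\bigcup_nK_n$. ∎

The next lemma isolates the part of the sandwich argument in [BV2, Theorem 4.1] that does not use separability.

**Lemma 1.2.** *Assume (R), and let $y_0\in\operatorname{dom}f^*$. For finite $V\subset X$ and $\varepsilon>0$, let $M_n(V,\varepsilon)$ consist of all $y\in X^*$ with*
$$\|y\|\le\|y_0\|+\varepsilon,\qquad f_n^*(y)\le f^*(y_0)+\varepsilon,\qquad |(y-y_0)(v)|\le\varepsilon\quad(v\in V).$$
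*Then $M_n(V,\varepsilon)\ne\emptyset$ for all large $n$.*

*Proof.* Put $\mu=\|y_0\|+\varepsilon>\mu^*$, $g=f(\cdot,\mu)$ and $g_n=f_n(\cdot,\mu)$. The affine function $\ell=y_0-f^*(y_0)$ is a $\mu$-Lipschitz minorant of $f$, so $\ell\le g$. Thus $g$, and $g_n$ for large $n$, are finite, convex and $\mu$-Lipschitz. Set
$$r=\frac{g(0)+f^*(y_0)+2\varepsilon}{\varepsilon}>0,\qquad Q=\operatorname{conv}(\{0\}\cup rV\cup-rV).$$
The convergence $g_n\to g$ is uniform on the compact set $Q$. So for large $n$ we have $g_n\ge\ell-\varepsilon$ on $Q$ and $g_n(0)\le g(0)+\varepsilon$. The sandwich theorem gives $y\in X^*$ and $t\in\mathbb R$ with
$$y-t\le g_n\ \text{ on }X,\qquad y-t\ge\ell-\varepsilon\ \text{ on }Q.$$
The first inequality yields $\|y\|\le\mu$, $f_n^*(y)\le t$ and $t\ge-g(0)-\varepsilon$. The second, evaluated at $0$, yields $t\le f^*(y_0)+\varepsilon$. Evaluated at $\pm rv$, it yields
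$$\pm r(y-y_0)(v)\ge t-f^*(y_0)-\varepsilon\ge-r\varepsilon .$$
Hence $y\in M_n(V,\varepsilon)$. ∎

## 2. EXISTENCE OF AB-NORMS: SPECIAL CASES

This section treats the cases that short arguments can decide. Recall that $X$ is *weakly Lindelöf determined* (WLD) if there is a set $G\subset X$ with dense linear span such that
$$\operatorname{supp}y=\{u\in G:y(u)\ne0\}$$
is countable for each $y\in X^*$. This class properly contains the WCG spaces; see [AM].

**Theorem 2.1.** *The norm of $X$ is an AB-norm in each of the following cases.*

(a) *$X$ is WLD.*

(b) *The dual norm is strictly convex.*

*Proof.* Assume (R) and fix $y_0\in\operatorname{range}\partial f$. Given finite sets $V_1\subset V_2\subset\cdots$, Lemma 1.2 provides $n_1<n_2<\cdots$ such that we can choose
$$y_n\in M_n(V_k,1/k)\qquad(n_k\le n<n_{k+1}).\tag{2.1}$$
Any such choice satisfies $\limsup\|y_n\|\le\|y_0\|$ and $\limsup f_n^*(y_n)\le f^*(y_0)$, and $y_n\to y_0$ on $\bigcup_kV_k$. It suffices to arrange that $y_n\xrightarrow{w^*}y_0$, since $w^*$-lower semicontinuity then gives $\|y_n\|\to\|y_0\|$.

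(a) For finite $V\subset G$, fix $y_{n,k,V}\in M_n(V,1/k)$ whenever this set is nonempty. Starting from $\operatorname{supp}y_0$ and repeatedly adjoining supports, we obtain a countable $G_0\subset G$ that contains $\operatorname{supp}y_0$ and contains $\operatorname{supp}y_{n,k,V}$ whenever $V\subset G_0$. Let $V_k$ increase to $G_0$, and use $y_n=y_{n,k,V_k}$ in (2.1). Then $y_n\to y_0$ on $G_0$, and all these functionals vanish on $G\setminus G_0$. As the sequence is bounded, it converges $w^*$ to $y_0$.

(b) Choose $u_k\in B_X$ with $y_0(u_k)\to\|y_0\|$, and let $V_k=\{u_1,\dots,u_k\}$. A $w^*$-cluster point $z$ of $\{y_n\}$ has $\|z\|\le\|y_0\|$ and agrees with $y_0$ at each $u_k$. Hence $\|z+y_0\|=2\|y_0\|$, and strict convexity forces $z=y_0$. ∎

**Proposition 2.2.** *If $X$ contains an isomorphic copy of $\ell_1(\omega_1)$, then no equivalent norm on $X$ is an AB-norm.*

*Proof.* Fix an equivalent norm. Let $Z$ be the copy, and identify $Z^*$ with $\ell_\infty(\omega_1)$ by means of the basis $\{e_\alpha\}$. The dual of the norm inherited by $Z$ is lower semicontinuous on the compact cube $[-1,1]^{\omega_1}$. By Baire's theorem, its restriction to the cube has a point of continuity $q$. Consequently there is a countable $A\subset\omega_1$ such that this norm has a constant value $\rho$ on
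$$L=\{z\in[-1,1]^{\omega_1}:z_\alpha=q_\alpha\text{ for }\alpha\in A\}.$$
The compact convex sets $L_n=\{z\in L:\sum_{\alpha\notin A}|z_\alpha|\le n\}$ have dense union in $L$. Put
$$K_n=\{y\in X^*:\|y\|\le\rho,\ y|_Z\in L_n\},$$
and let $K$ be the $w^*$-closure of their union.

By the Hahn–Banach theorem, restriction maps $K_n$ onto $L_n$, and therefore $K$ onto $L$. In particular, every element of $K$ has norm $\rho$, and some $y_0\in K$ satisfies $y_0(e_\alpha)=1$ for all $\alpha\notin A$. But a $w^*$-limit of a sequence in $\bigcup_nK_n$ vanishes at all but countably many $e_\alpha$. Lemma 1.1 applies. ∎

For instance, there are no AB-norms on $\ell_\infty$ or on $C[0,1]^*$.

## 3. COMPATIBLE NORMS ON AN ASPLUND SPACE OF DENSITY $\aleph_1$

We now show that condition (c) of Theorem A is also lost in nonseparable spaces. The following lemma is a simple relative of Todorcevic's subadditive functions on $\omega_1$ [To].

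**Lemma 3.1.** *There are finite sets $A_n(\beta)$, for $n\in\mathbb N$ and $\beta<\omega_1$, such that $\beta\in A_n(\beta)\subset[0,\beta]$ and*

(a) *$A_n(\gamma)\subset A_n(\beta)$ whenever $\gamma\in A_n(\beta)$;*

(b) *each $\gamma\le\beta$ belongs to $A_n(\beta)$ for all large $n$;*

(c) *$|A_n(\beta)|/n\to0$ for each $\beta$.*

*Proof.* Put $A_n(0)=\{0\}$. Given $\beta>0$, list the smaller ordinals as $\gamma_1,\gamma_2,\dots$, allowing repetitions. By (c) for these ordinals, we can choose $k(n)\to\infty$ so slowly that $\frac1n\sum_{i\le k(n)}|A_n(\gamma_i)|\to0$. Then $A_n(\beta)=\{\beta\}\cup\bigcup_{i\le k(n)}A_n(\gamma_i)$ has all three properties. ∎

**Theorem 3.2.** *There is a scattered compact space $L$ of weight $\aleph_1$ and there are continuous sublinear functions $f_n\uparrow f$ on $(C(L),\|\cdot\|_\infty)$ such that:*

(a) *(R) holds, but (AB₂\*) fails;*

(b) *$\operatorname{epi}f_n$ does not converge Wijsman to $\operatorname{epi}f$ in some norm compatible with $\|\cdot\|_\infty$.*

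*The norm in (b) is not separably compatible.*

*Proof.* Identify subsets of $\omega_1$ with points of $\{0,1\}^{\omega_1}$. For $n\in\mathbb N$ let
$$L_n=\{a\subset\omega_1:|a|\le n,\ A_n(\beta)\subset a\text{ for all }\beta\in a\}.$$
Let $L_\infty$ consist of the initial segments of $\omega_1$, including $\emptyset$ and $\omega_1$. Define
$$L=\{(n,a):n\in\mathbb N\cup\{\infty\},\ a\in L_n\}\subset(\mathbb N\cup\{\infty\})\times\{0,1\}^{\omega_1}.$$

Each $L_n$ is closed. Suppose a net $(n_i,a_i)$ in $L$ tends to $(\infty,a)$, and let $\gamma<\beta\in a$. Eventually $\beta\in a_i$, and then Lemma 3.1(b) shows that eventually $\gamma\in a_i$. Thus $a\in L_\infty$, and $L$ is compact.

For finite $n$, a set of largest cardinality is isolated in any nonempty subfamily of $L_n$. Also, $L_\infty$ is homeomorphic to $[0,\omega_1]$. So $L$ is scattered and has weight $\aleph_1$.

Put $z_*=(\infty,\omega_1)$ and $\chi(\nu)=\nu(\{z_*\})$. We claim that $\chi$ is $w^*$-sequentially continuous on $C(L)^*$. A convergent sequence of measures and its limit are carried by a single countable set. For each $(n,a)\ne z_*$ in that set, $a$ is countable, so we can choose $\beta<\omega_1$ outside all these sets $a$. On the measures in question, $\chi$ then agrees with evaluation at the clopen set $\{(n,a)\in L:\beta\in a\}$. This proves the claim.

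(a) Let $K_n$ be the set of probability measures carried by $\bigcup_{k\le n}\{k\}\times L_k$. Define $K,f_n,f$ as in Lemma 1.1, with $\rho=1$. By Lemma 3.1, the points $(n,A_n(\beta))$ lie in $L$ for large $n$ and converge to $(\infty,[0,\beta])$. Letting $\beta\to\omega_1$ gives $\hat z_*\in K$. Since $\chi$ vanishes on each $K_n$ and $\chi(\hat z_*)=1$, the claim and Lemma 1.1 prove (a).

(b) On $C(L)^*\times\mathbb R$ put
$$N(\nu,t)=\|\nu\|+|\nu|(L\setminus\{z_*\})+|t|=2\|\nu\|-|\chi(\nu)|+|t|.$$
The term $|\nu|(L\setminus\{z_*\})$ equals $\sup\{\nu(x):\|x\|_\infty\le1,\ x(z_*)=0\}$. Hence $N$ is $w^*$-lower semicontinuous, and is dual to an equivalent norm on $C(L)\times\mathbb R$. The second formula for $N$ and the claim show that this norm is compatible.

The polar of the cone $\operatorname{epi}f$ is $\{(s\nu,-s):s\ge0,\ \nu\in K\}$. Therefore
$$d((0,-1),\operatorname{epi}f)=\max_{\nu\in K}\frac1{N(\nu,-1)}=\frac12 .$$
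The same formula gives $d((0,-1),\operatorname{epi}f_n)=1/3$ for every $n$, which proves (b).

Finally, (R) implies Wijsman convergence in every separably compatible norm [BV2, Theorem 4.3]. So our norm is not separably compatible. ∎

## 4. A SMOOTH SPACE WITHOUT AB-NORMS

Theorem 3.2 concerns one norm; the main theorem concerns all of them. As usual, $\mathfrak b$ is the least cardinality of a subset of $\mathbb N^{\mathbb N}$ that is unbounded under eventual domination. Thus $\aleph_1\le\mathfrak b\le2^{\aleph_0}$.

**Theorem 4.1.** *There is a scattered compact space $\Omega$ such that the Asplund space $X=C(\Omega)$ has density $\max\{\aleph_2,\mathfrak b\}$ and the following properties.*

(a) *$X$ has an equivalent norm that is $C^\infty$-smooth away from the origin.*

(b) *For every equivalent norm on $X$ there are $y_1,y_2,\ldots\in S_{X^*}$ such that*
$$f_n=\max\{y_1,\dots,y_n\}\quad\text{and}\quad f=\sup_jy_j$$
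*satisfy (R), while some $y_0\in\partial f(0)$ is not the $w^*$-limit of any sequence in $\bigcup_n\operatorname{dom}f_n^*$.*

*In particular, no equivalent norm on $X$ is an AB-norm.*

We use two published results.

*Club guessing* (Shelah [Sh, Chapter III, Section 2]). To each $\delta<\omega_2$ of countable cofinality one can assign a cofinal set $C_\delta\subset\delta$ of order type $\omega$, in such a way that every club in $\omega_2$ contains some $C_\delta$.

*Talagrand operators* (Haydon [H]). Let $\Omega$ be compact, and let $T:C(\Omega)\to c_0(\Omega)$ be bounded and linear. Suppose that for each $x\ne0$ there is $w$ with $|x(w)|=\|x\|_\infty$ and $Tx(w)\ne0$. Then $C(\Omega)$ has an equivalent $C^\infty$-smooth norm.

The bad configuration comes from the classical Rothberger gap; see [vD]. Let $R$ be the one-point compactification of the topological sum of $\mathbb N$ and $[0,\mathfrak b)$, with point at infinity $p$. It is scattered. For $r\in R\setminus\{p\}$, let $r^+$ be the successor of $r$ in its own summand. We record two properties.

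(i) Each nonempty compact $F\subset R\setminus\{p\}$ contains a point $r$ with $r^+\notin F$.

(ii) If $r_i\in R\setminus\{p\}$ are distinct and $x\in C(R)$, then $x(r_i)-x(r_i^+)\to0$.

For (i), take the largest point of $F$ in one summand. For (ii), every subsequence has a further subsequence that increases within one summand, and along it $r_i$ and $r_i^+$ have the same limit.

**Lemma 4.2.** *There is a compactification $Y=D\cup R$ of a countable discrete set $D$, with remainder $R$, such that no sequence of finitely supported probability measures on $D$ converges $w^*$ to $\hat p$ in $C(Y)^*$.*

*Proof.* Choose increasing functions $g_\xi\in\mathbb N^{\mathbb N}$, $\xi<\mathfrak b$, that form an unbounded family and satisfy $g_\xi(i)<g_\eta(i)$ for all large $i$ whenever $\xi<\eta$ (see [vD]). In $D=\mathbb N\times\mathbb N$ put
$$U_k=\{(i,j):i\le k\},\qquad W_\xi=\{(i,j):j\le g_\xi(i)\}.$$
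Let $Y$ be the Stone space of the algebra generated by these sets and the finite sets.

Modulo finite sets, $\{U_k\}$ and $\{W_\xi\}$ are strictly increasing chains of nonzero elements, and $U_k\cap W_\xi$ is zero. A free ultrafilter is therefore determined by the least $k$ for which it contains $U_k$, or the least $\xi$ for which it contains $W_\xi$, or by containing none of these sets. Every possibility occurs. This identifies $Y\setminus D$ with $R$, and the last possibility is $p$.

Suppose finitely supported probability measures $\lambda_n$ on $D$ converge to $\hat p$. Then $\lambda_n(U_k)\to0$ and $\lambda_n(W_\xi)\to0$ for all $k$ and $\xi$. Passing to a subsequence, assume $\lambda_n(U_n)\le1/2$. Let $h(n)$ bound the second coordinates of the support of $\lambda_n$, and choose $\xi$ with $g_\xi(n)>h(n)$ for infinitely many $n$. For these $n$, each support point $(i,j)\notin U_n$ satisfies $j\le h(n)<g_\xi(n)\le g_\xi(i)$. Hence $\lambda_n(W_\xi)\ge1/2$, a contradiction. ∎

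*Proof of Theorem 4.1.* We obtain $\Omega$ from $[0,\omega_2]$ by replacing certain points with copies of $R$. This is an instance of Fedorchuk's method of resolutions [Fe].

**Construction of $\Omega$.** Fix a club guessing family, and let $S$ be the set of $\delta$ for which $C_\delta$ consists of nonzero limit ordinals. These ordinals form a club, so every club contains $C_\delta$ for some $\delta\in S$.

Enumerate $D=\{d_1,d_2,\dots\}$ without repetitions. For $\delta\in S$, write $C_\delta=\{\alpha_1<\alpha_2<\cdots\}$ and put
$$I_1^\delta=[0,\alpha_1+1],\qquad I_j^\delta=(\alpha_{j-1}+(j-1),\ \alpha_j+j]\quad(j\ge2).$$
These clopen intervals partition $[0,\delta)$, and $\alpha_j\in I_j^\delta$. The shifts by $j$ will be needed for smoothness. Define a continuous map $h_\delta:[0,\omega_2]\setminus\{\delta\}\to Y$ by setting $h_\delta=d_j$ on $I_j^\delta$ and $h_\delta=d_1$ on $(\delta,\omega_2]$.

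Let $\Omega$ consist of all $(\gamma,(t_\delta)_{\delta\in S})\in[0,\omega_2]\times Y^S$ such that, for each $\delta\in S$,
$$t_\delta=h_\delta(\gamma)\ \text{ if }\gamma\ne\delta,\qquad t_\delta\in R\ \text{ if }\gamma=\delta.\tag{4.1}$$
As $\gamma\uparrow\delta$, all cluster points of $h_\delta(\gamma)$ lie in $R$. So each condition (4.1) is closed, and $\Omega$ is compact.

Let $\pi:\Omega\to[0,\omega_2]$ and $q_\delta:\Omega\to Y$ be the coordinate maps, and put $\Omega_\gamma=\pi^{-1}(\gamma)$. If $\gamma\notin S$, this fibre is a single point. If $\gamma\in S$, then $q_\gamma$ maps it homeomorphically onto $R$.

For nonempty $F\subset\Omega$ and $\gamma=\min\pi(F)$, the set $F\cap\Omega_\gamma$ is relatively open in $F$ and has an isolated point. Thus $\Omega$ is scattered. It has cardinality $\max\{\aleph_2,\mathfrak b\}$, maps onto $[0,\omega_2]$ and contains a copy of $R$. Its weight is therefore $\max\{\aleph_2,\mathfrak b\}$.

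**Proof of (b).** Fix an equivalent norm. For $\gamma<\omega_2$, let $P_\gamma$ be the set of probability measures carried by $\pi^{-1}((\gamma,\omega_2))$. The function
$$\gamma\mapsto\inf\{\|\nu\|:\nu\in P_\gamma\}$$
is positive, bounded and nondecreasing. Since $\omega_2$ has uncountable cofinality, it has a constant value $\rho>0$ from some $\gamma_0$ onwards. We claim that
$$E=\{\gamma\in(\gamma_0,\omega_2):\Omega_\gamma\text{ carries a probability measure of norm at most }\rho\}$$
is a club.

Suppose $\gamma_0<\gamma<\omega_2$ and $\gamma=\sup(E\cap\gamma)$. Choose a witnessing measure for each point of $E\cap\gamma$, and take a $w^*$-cluster point as these points increase to $\gamma$. It is a probability measure carried by $\pi^{-1}([\beta,\gamma])$ for every $\beta<\gamma$, and hence by $\Omega_\gamma$. Its norm is at most $\rho$ by lower semicontinuity. So $E$ is closed.

Next take any $\gamma_1\in[\gamma_0,\omega_2)$. Measures on $\Omega$ are carried by countable sets. We can therefore choose recursively $\gamma_1<\gamma_2<\cdots<\omega_2$ and probability measures $\sigma_k$ on $\pi^{-1}((\gamma_k,\gamma_{k+1}])$ with $\|\sigma_k\|\le\rho+1/k$. A $w^*$-cluster point of $\{\sigma_k\}$ shows that $\sup_k\gamma_k\in E$. So $E$ is unbounded.

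Now choose $\delta\in S$ with $C_\delta=\{\alpha_1<\alpha_2<\cdots\}\subset E$. Take probability measures $\nu_j$ on $\Omega_{\alpha_j}$ with $\|\nu_j\|\le\rho$. Put $K_n=\operatorname{conv}\{\nu_1,\dots,\nu_n\}$, and let $K$ be the $w^*$-closure of $\bigcup_nK_n$.

Each $\nu\in K$ has norm at most $\rho$. It is also a probability measure on the compact set $\pi^{-1}([\alpha_1,\delta])$, so it belongs to $P_{\gamma_0}$. Consequently
$$\|\nu\|=\rho\qquad\text{for all }\nu\in K.\tag{4.2}$$

Let $Q:C(\Omega)^*\to C(Y)^*$ send a measure to its image under $q_\delta$. This map is linear and $w^*$-continuous. Since $\alpha_j\in I_j^\delta$, condition (4.1) gives $Q\nu_j=\hat d_j$. The compact set $Q(K)$ thus contains every $\hat d_j$. As $D$ is dense in $Y$, there is $\nu_0\in K$ with $Q\nu_0=\hat p$.

On the other hand, $Q$ maps $\bigcup_nK_n$ into the finitely supported probability measures on $D$. By Lemma 4.2, no sequence in $\bigcup_nK_n$ converges $w^*$ to $\nu_0$. In view of (4.2), Lemma 1.1 applies to the sets $K_n/\rho$. It proves (b), with $y_j=\nu_j/\rho$ for $j\ge0$.

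**Proof of (a).** Let $w_\infty$ be the point over $\omega_2$. For $w\ne w_\infty$ define $w^+$ as follows. If $\delta=\pi(w)$ belongs to $S$ and $q_\delta(w)\ne p$, let $w^+$ be the point of $\Omega_\delta$ with $q_\delta(w^+)=q_\delta(w)^+$. In all other cases, let $w^+$ be the unique point over $\pi(w)+1$.

Write $m(\gamma)$ for the finite part of $\gamma$, so that $\gamma=\lambda+m(\gamma)$ with $\lambda$ zero or a limit ordinal. Define a bounded linear map $T:C(\Omega)\to\ell_\infty(\Omega)$ by
$$Tx(w)=2^{-m(\pi(w))}\bigl(x(w)-x(w^+)\bigr),\qquad Tx(w_\infty)=x(w_\infty).$$

We first show that $Tx\in c_0(\Omega)$. Suppose that $|Tx(w_i)|\ge\varepsilon>0$ for distinct points $w_i\ne w_\infty$, and put $\gamma_i=\pi(w_i)$. Then $m(\gamma_i)$ is bounded. By (ii), no infinite subsequence of $\{w_i\}$ lies in one fibre. So we may assume that $\gamma_i$ increases strictly to some $\gamma$.

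We compare $w_i$ and $w_i^+$ in each coordinate.

- Since $\pi(w_i^+)\in\{\gamma_i,\gamma_i+1\}$, both $\pi(w_i)$ and $\pi(w_i^+)$ tend to $\gamma$.
- For $\delta\in S\setminus\{\gamma\}$, both $q_\delta(w_i)$ and $q_\delta(w_i^+)$ tend to $h_\delta(\gamma)$.
- If $\gamma\in S$, then $\gamma_i\in I^\gamma_{j(i)}$ with $j(i)\to\infty$. The right endpoint of this interval has finite part $j(i)$, so it differs from $\gamma_i$ for large $i$. Then $\gamma_i+1\in I^\gamma_{j(i)}$, and $q_\gamma(w_i)=q_\gamma(w_i^+)$.

Thus every cluster point of $(w_i,w_i^+)$ in $\Omega\times\Omega$ lies on the diagonal. It follows that $x(w_i)-x(w_i^+)\to0$, a contradiction.

Finally, let $x\ne0$ and $F=\{w:|x(w)|=\|x\|_\infty\}$. If $w_\infty\in F$, then $Tx(w_\infty)\ne0$. Otherwise let $\delta=\max\pi(F)<\omega_2$. We find $w\in F\cap\Omega_\delta$ with $w^+\notin F$.

If $\delta\notin S$, take the unique point of $\Omega_\delta$. If $\delta\in S$ and $p\in q_\delta(F\cap\Omega_\delta)$, take the point corresponding to $p$. In both cases $w^+$ lies over $\delta+1$, so it is outside $F$. In the remaining case, apply (i) to $q_\delta(F\cap\Omega_\delta)$.

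Now $|x(w^+)|<|x(w)|$, so $Tx(w)\ne0$. Haydon's theorem gives (a). ∎

Combining this with [BV2, Theorem 4.3] shows that the Attouch–Beer description of Wijsman convergence [BV2, Corollary 3.2] is also beyond the reach of renorming.

**Corollary 4.3.** *For every equivalent norm on $C(\Omega)$, there are continuous sublinear functions $f_n\uparrow f$ whose epigraphs converge Wijsman in every separably compatible norm, although no subsequence satisfies (AB₂\*).*

**Remark 4.4.** (a) Strict convexity of the dual norm implies Gateaux smoothness of the norm. Theorem 4.1 shows that the hypothesis of Theorem 2.1(b) cannot be replaced by smoothness of any order.

(b) Examples of the form in Theorem 4.1(b) cannot occur in density below the pseudo-intersection number $\mathfrak p$. In such a space, each point in the $w^*$-closure of a bounded countable set is the limit of a sequence from that set (see [vD]). This applies to the rational convex combinations of the $y_j$. Under Martin's axiom and the negation of the continuum hypothesis, $\mathfrak p=\mathfrak b\ge\aleph_2$. The density in Theorem 4.1 is then the least possible for examples of this form.

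(c) We do not know whether ZFC provides an Asplund space of density $\aleph_1$ with no equivalent AB-norm.
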